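# Confidence Bands for Distributional Synthetic Controls at Every Population

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bootstrap for distributional synthetic controls is known to be valid outside a Gaussian null set of populations, for a fixed number of linearly independent donors. We show that on this null set its coverage can be arbitrarily close to zero, even under a perfect pre-treatment fit. We then construct a simultaneous band with finite-sample coverage on trimmed quantile ranges, for arbitrary outcome distributions and without a rank condition. For a fixed number of donors, at every smooth population, it is no wider than any valid pointwise interval based on a constant fraction of the data. We also determine the minimax width with many donors, which the band attains adaptively. A variant is uniformly valid in large samples and agrees with the usual bootstrap band at almost every population.

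## 1 Introduction

Distributional synthetic controls (Gunsilius, 2023) estimate the untreated quantile function of a treated unit by a convex combination of donor quantile functions. Researchers need confidence bands to learn which parts of the distribution a policy has moved. Van Dijcke, Gunsilius and Wright (2024, Theorem A-1), henceforth VGW, justify bootstrap bands for this purpose. They assume a fixed number of linearly independent donors and positive continuous densities, and they prove consistency outside a Gaussian null set. However, the populations with a perfect pre-treatment fit, which underlie the causal interpretation of the method, form a null set themselves. In this paper, we remove the exceptional set and the rank condition, and we determine how wide a valid band has to be.

We make three contributions. First, we construct a band with finite-sample coverage at every population (Theorem 1). On a trimmed quantile range it allows atoms, heavy tails, non-unique weights and arbitrary dependence between the samples of different units and periods. Combining it with the band of VGW gives uniform asymptotic validity, and leaves their band asymptotically unchanged at almost every population (Theorem 2). Some correction is needed, since their band can undercover severely (Proposition 1).

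Second, the band is optimal at each smooth population separately, up to a constant factor in the sample size (Theorem 3). This includes populations with collinear or nearly collinear donors. The main step shows that every weight vector we fail to reject is exactly optimal for some population that is statistically close to the true one.

Third, we find the minimax width with $J$ donors and $n$ observations per sample (Theorem 4). Suppose the donor quantile functions have $\beta$ derivatives and follow common affine dynamics, and the pre-treatment lack of fit is at most $\rho$. Then this width is of order
$$\{\delta(\rho+\delta)\}^{\beta/(2\beta+1)},\qquad \delta\asymp\sqrt{(\log J)/n}.$$
The band attains it without knowing $\beta$ or $\rho$.

These results relate to three strands of the literature. The first concerns inference on solutions of optimization problems. The bootstrap is known to fail at points of non-differentiability (Dümbgen, 1993; Andrews, 2000; Fang and Santos, 2019). We take the idea of inverting the optimality conditions from Hsieh, Shi and Shum (2022) and from Canen and Song (2025), whose paper is closest to ours. They give uniformly valid asymptotic confidence sets for simplex weights, including those studied here, and Bonferroni intervals for scalar parameters. They allow non-unique weights, but they fix $J$ and need a nonsingular covariance matrix for the estimated gradient. That matrix is singular when the fit is perfect and the donors are affinely dependent. Horowitz and Lee (2023) and Takatsu and Kuchibhotla (2025) give finite-sample guarantees for other classes of optimization problems.

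The second strand concerns synthetic controls. Alvarez and Orestes (2023) develop large-sample inference for quantile mixture models and apply it to distributional synthetic controls. Zhang, Zhang and Zhang (2024) study the risk of the estimator. Wied (2026) obtains Gaussian limits for a conditional version with a nonsingular Gram matrix and no sign constraints. Liu (2025) and Koo and Guo (2025) allow non-unique weights in inference on mean effects. To our knowledge, none of these papers gives distribution-free bands or matching lower bounds on their width.

The third strand concerns local optimality. Our benchmark follows the moduli of continuity of Donoho and Liu (1991) and Cai, Low and Xia (2013). We measure the loss in sample size, as do Valiant and Valiant (2017).

Section 2 defines the bands, Section 3 states and discusses the results, and Section 4 concludes. All proofs are in the appendix.

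## 2 Inferential Approach

### 2.1 Data

**Sampling.** Unit $j=0$ is treated after period $t^*<T$, and units $1,\dots,J$ are donors, with $J\ge2$. Fix $\mathcal Q=[q_1,q_2]\subseteq[0,1]$ with $q_1<q_2$. A *population* $P$ is an array of left-continuous quantile functions $Q_{jt}$ that are bounded on $\mathcal Q$. In each cell $(j,t)$ we observe $n$ iid draws, with empirical quantile function $\hat Q_{jt}$. We extend all quantile functions to $\mathbb R$ by their limits at $0$ and $1$. The symbols $\langle\cdot,\cdot\rangle$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to $\mathcal Q$. The following assumption is used only where stated.

**Assumption 1.** *The samples in different cells are independent.*

**Classes of populations.** Fix a closed interval $I=[i_1,i_2]$ that is a neighborhood of $\mathcal Q$ relative to $[0,1]$. For $L\ge1$, we define three classes by conditions on every $Q_{jt}$ restricted to $I$:

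- $\mathcal L_L$: it is absolutely continuous with $1/L\le Q_{jt}'\le L$.
- $\mathcal P_L$: in addition, $|Q_{jt}|\le L$ and $Q'_{jt}$ is $L$-Lipschitz.
- $\mathcal P_c$: it has a positive continuous derivative.

A population has *full rank* if the donor quantile functions are linearly independent on $\mathcal Q$ in each period $t\le t^*$. The populations of VGW have full rank and lie in $\mathcal P_c$ for a suitable $I$.

### 2.2 Estimation

We drop the index $t$ when working within one period. For $u\in\mathbb R^{J+1}$, write
$$Q_u=\sum_{j=0}^Ju_jQ_j,\qquad \Gamma(u,v)=\langle Q_u,Q_v\rangle .$$
Let $\mathbf e_0,\dots,\mathbf e_J$ be the standard basis, $\Delta$ the convex hull of $\mathbf e_1,\dots,\mathbf e_J$, and $\mathcal U=\{u:\sum_ju_j=0\}$. Hats denote sample versions and stars denote bootstrap versions.

Let $\Lambda_t$ be the set of minimizers of $\|Q_{\lambda t}-Q_{0t}\|_2$ over $\lambda\in\Delta$. By convexity, $\lambda\in\Lambda_t$ if and only if
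$$\Gamma(\mu-\lambda,\lambda-\mathbf e_0)\ge0\quad\text{for all }\mu\in\Delta. \tag{1}$$
Let $\Lambda=\frac1{t^*}\sum_{t\le t^*}\Lambda_t$ be the set of time-averaged weights. Fix a period $s$ and $\iota\in\{0,1\}$. The targets are
$$\theta_\lambda=Q_{\lambda s}-\iota Q_{0s},\qquad\lambda\in\Lambda .$$
The choice $\iota=0$ gives the counterfactual quantile function, and $\iota=1$ gives the negative of the quantile treatment effect. We write $\theta_P$ when the target is unique. A band *covers* if it contains $\theta_\lambda(q)$ for all $q\in\mathcal Q$ and all $\lambda\in\Lambda$.

Let $\hat\theta$ be the plug-in estimator, with any measurable choice of minimizers. The bootstrap band $\mathcal B^*$ of VGW resamples each cell independently. It is centered at $\hat\theta$, and its half-width is the conditional $(1-\alpha)$-quantile of $\|\theta^*-\hat\theta\|_\infty$.

Our band inverts (1), with a tolerance that depends on the direction $\mu-\lambda$. For $U$ uniform on $(0,1)$, define
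$$A_{ju}(x)=\int_{[q_1,q_2)}1\{y<x\}\,Q_u(y)\,dQ_j(y),\qquad \sigma_j(u)=\operatorname{sd}\big(A_{ju}(U)\big).$$
The sample version $\hat\sigma_j(u)$ replaces every $Q$ by $\hat Q$.

**Algorithm 1.**

1. Set $\delta=\sqrt{\log(4(J+1)T/\alpha)/(2n)}$ and $c_J=\sqrt{2t^*J(J+1)/\alpha}$. Compute
$$D=2\max_{j,t}\sup_{q\in\mathcal Q}\{\hat Q_{jt}(q+2\delta)-\hat Q_{jt}(q-2\delta)\},$$
$$R=2D+\max_{j,k,t}\{\hat Q_{jt}(q_2)-\hat Q_{kt}(q_1)\},\qquad d=D^2+(2\delta+3c_Jn^{-1/2})DR .$$
2. In each period $t\le t^*$, define
$$\hat\nu(u)=\min\Big\{D\|\hat Q_u\|_2,\ c_Jn^{-1/2}\max_j\hat\sigma_j(u)+d|u|_1\Big\},$$
$$\hat\tau(u,v)=2\hat\nu(u)+|u|_1\{\hat\nu(v)+2D^2\}.$$
3. Let $\hat\Lambda_t$ be the set of $\lambda\in\Delta$ such that
$$\hat\Gamma(\mu-\lambda,\lambda-\mathbf e_0)\ge-\hat\tau(\mu-\lambda,\lambda-\mathbf e_0)\quad\text{for all }\mu\in\Delta .$$
4. With $\hat\Lambda=\frac1{t^*}\sum_{t\le t^*}\hat\Lambda_t$, report
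$$\mathcal B(q)=\Big[\min_{\lambda\in\hat\Lambda}\hat\theta_\lambda(q)-2D,\ \max_{\lambda\in\hat\Lambda}\hat\theta_\lambda(q)+2D\Big].$$

The sets $\hat\Lambda_t$ are compact and contain the sample minimizers, so $\mathcal B$ contains $\hat\theta$.

We combine the two bands by a selection step in the spirit of Andrews and Cheng (2012). Let
$$\kappa_t=\min\{\|Q_{ut}\|_2^2:\ u\in\mathcal U,\ u_0=0,\ |u|_2=1\}.$$
If $\kappa_t>0$, the minimizer $\lambda$ is unique. The multipliers $g_j=\Gamma(\mathbf e_j-\lambda,\lambda-\mathbf e_0)$, $j\ge1$, are then nonnegative and satisfy $\lambda_jg_j=0$. Define the *margin*
$$m_t=\min\Big\{\kappa_t,\ \min_{j\ge1}(\lambda_j+g_j)\Big\},\qquad m=\min_{t\le t^*}m_t,$$
with $m_t=0$ if $\kappa_t=0$. The *combined band* $\mathcal B^\dagger$ equals $\mathcal B^*$ if $\hat m\ge1/\log n$. Otherwise it is the smallest band that contains both $\mathcal B^*$ and $\mathcal B$.

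## 3 Results

### 3.1 Coverage at every population

The exceptional set in the theorem of VGW matters even in the most favorable causal setting.

**Proposition 1.** *Let Assumption 1 hold and let $\eta>0$. For some $t^*$, and $s=T=t^*+1$, there is a population with $J=2$ at which*
$$\limsup_{n\to\infty}\Pr\{\mathcal B^*\text{ covers}\}<\eta .$$
*It has full rank, time-invariant smooth positive densities on $[0,1]$, and a perfect pre-treatment fit.*

The band $\mathcal B$ has no exceptional populations.

**Theorem 1.** *Allow any dependence between cells.*

*(i) If $\mathcal Q\subseteq[2\delta,1-2\delta]$, then $\Pr\{\mathcal B\text{ covers}\}\ge1-\alpha$ at every population.*

*(ii) For any $\mathcal Q$, including $[0,1]$, there is $\delta_0=\delta_0(L,\mathcal Q,I)\in(0,1)$ such that, if $\delta\le\delta_0$ and $P\in\mathcal L_L$,*
$$\Pr\{\mathcal B\text{ covers}\}\ge1-\alpha-\pi,\qquad \pi=e^{-1/(16L^2\delta)}.$$

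The conditions on $\delta$ allow $J$ to be exponentially large in $n$. The next theorem contains that of VGW and gives an explicit condition for bootstrap consistency.

**Theorem 2.** *Let Assumption 1 hold, and fix $J$ and $T$.*

*(i) For every $L$, $\liminf_n\inf_{P\in\mathcal P_L}\Pr\{\mathcal B^\dagger\text{ covers}\}\ge1-\alpha$. The same asymptotic bound holds at every fixed $P\in\mathcal P_c$.*

*(ii) If $P\in\mathcal P_c$ and $m>0$, the bootstrap is consistent in $\ell^\infty(\mathcal Q)$, $\Pr\{\mathcal B^\dagger=\mathcal B^*\}\to1$, and the coverage tends to exactly $1-\alpha$.*

*(iii) If $P\in\mathcal P_c$ has full rank, $\mathcal B$ and $\mathcal B^\dagger$ have maximal width $O_p(n^{-1/2})$.*

*(iv) The set $\{m_t=0\}$ is null for every non-degenerate Gaussian measure on $L^2(\mathcal Q)^{J+1}$.*

### 3.2 How wide must a band be?

When donors are nearly collinear, the attainable precision varies greatly across populations. We therefore compare $\mathcal B$ with competitors that may be tailored to the true population. They need only pointwise coverage, and only at smooth populations of full rank. We write $|\cdot|$ for the length of an interval.

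**Theorem 3.** *Let Assumption 1 hold, let $s>t^*$, and let $\eta\in(0,1/2)$. There are $K$ and $n_0$, depending only on $(J,T,L,\alpha,\eta,\mathcal Q,I)$, such that the following holds for all $n\ge n_0$ and all $P\in\mathcal P_L$.*

*Let $\mathcal C(q)$, $q\in\mathcal Q$, be any intervals computed from at most $n/K$ observations per cell such that*
$$\Pr_{P'}\{\theta_{P'}(q)\in\mathcal C(q)\}\ge4/5\quad\text{for every }q\text{ and every full-rank }P'\in\mathcal P_{2L}.$$
*Let $\ell(q)$ be a median of $|\mathcal C(q)|$ under $P$. Then, with $P$-probability at least $1-\eta$,*
$$|\mathcal B(q)|\le\ell(q)\ \text{ for all }q\in\mathcal Q\cap[\eta,1-\eta],\qquad \sup_{q\in\mathcal Q}|\mathcal B^\dagger(q)|\le3\sup_{q\in\mathcal Q}\ell(q).$$

The constants do not depend on any eigenvalue, on the margin or on the quality of the fit.

To obtain explicit rates with many donors, we impose on the donors the affine dynamics of Gunsilius (2023). For an integer $\beta\ge1$ and $\rho\in[0,1]$, let $\mathcal M(\beta,L,\rho)$ be the set of $P\in\mathcal L_L$ such that, for each $t\le t^*$:

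- every donor has $Q_{jt}\in C^\beta(\mathcal Q)$ with $\|Q_{jt}^{(\beta)}\|_\infty\le L$;
- there are $a_t,b_t$ with $Q_{js}=a_t+b_tQ_{jt}$ on $\mathcal Q$ for all donors;
- $\min_{\lambda\in\Delta}\|Q_{\lambda t}-Q_{0t}\|_2\le\rho$.

Projections onto convex sets are unique, so the target is unique in this class even when the weights are not.

**Theorem 4.** *Let $L\ge2$, $\delta\le\delta_0$ and $r_n=\{\delta(\rho+\delta)\}^{\beta/(2\beta+1)}$. There are $c,C>0$, not depending on $(n,J,\rho)$, with the following properties.*

*(i) At every $P\in\mathcal M(\beta,L,\rho)$, we have $\sup_q|\mathcal B(q)|\le Cr_n$ with probability at least $1-\alpha-\pi$.*

*(ii) Let Assumption 1 hold, and let $\mathcal C$ be any band that covers with probability at least $4/5$ at every full-rank population in $\mathcal M(\beta,L,1)$. Then $\Pr_P\{\sup_q|\mathcal C(q)|\ge cr_n\}>1/2$ at some full-rank $P\in\mathcal M(\beta,L,\rho)$.*

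For $\beta=1$, the optimal width is $((\log J)/n)^{1/3}$ under a perfect fit and $((\log J)/n)^{1/6}$ under a fixed lack of fit. Thus the root-$n$ rate at each fixed full-rank population cannot hold uniformly, for any method.

### 3.3 Discussion

The slow rate at $\rho=0$ is the price of allowing for an imperfect fit. A researcher who assumes a perfect fit can replace $\hat\Lambda_t$ by $\{\lambda\in\Delta:\|\hat Q_{\lambda t}-\hat Q_{0t}\|_\infty\le2D\}$. This gives width $O(\delta)$ on $\mathcal M(\beta,L,0)$, but no guarantee if the assumption fails.

The results have several limitations. The constants in Algorithm 1 are conservative, so $\mathcal B$ can be wide in moderate samples, and the factor $K$ in Theorem 3 depends on $J$. Checking whether $\lambda\in\hat\Lambda_t$ takes two convex programs, but optimizing over $\hat\Lambda_t$ need not be a convex problem. Finally, we treat the quantile estimator only, and our bands measure sampling uncertainty about the population synthetic control. A causal interpretation still requires an identifying model.

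## 4 Conclusion

Simultaneous inference for distributional synthetic controls needs neither an exceptional set nor a rank condition. One band has finite-sample coverage, is optimal at each smooth population up to a constant factor in the sample size, and attains the minimax width with many donors. It can be combined with the usual bootstrap at no asymptotic cost where the margin is positive. The best dependence of $K$ on $J$ remains open.

## References

Alvarez, L. and Orestes, V. (2023). Quantile mixture models: Estimation and inference. Working paper. See also *Quantile mixture models: Theory and applications*, arXiv:2612.35512.

Andrews, D. W. K. (2000). Inconsistency of the bootstrap when a parameter is on the boundary of the parameter space. *Econometrica* 68.

Andrews, D. W. K. and Cheng, X. (2012). Estimation and inference with weak, semi-strong, and strong identification. *Econometrica* 80.

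Borell, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.* 12.

Cai, T. T., Low, M. G. and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. *Ann. Statist.* 41.

Canen, N. and Song, K. (2025). Simple inference on a simplex-valued weight. arXiv:2501.15692.

Csörgő, M. and Révész, P. (1978). Strong approximations of the quantile process. *Ann. Statist.* 6.

Daniel, J. W. (1974). The continuity of metric projections as functions of the data. *J. Approx. Theory* 12.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19.

Dümbgen, L. (1993). On nondifferentiable functions and the bootstrap. *Probab. Theory Related Fields* 95.

Fang, Z. and Santos, A. (2019). Inference on directionally differentiable functions. *Rev. Econ. Stud.* 86.

Gunsilius, F. (2023). Distributional synthetic controls. *Econometrica* 91.

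Horowitz, J. L. and Lee, S. (2023). Inference in a class of optimization problems: Confidence regions and finite sample bounds on errors in coverage probabilities. *J. Bus. Econom. Statist.* 41.

Hsieh, Y.-W., Shi, X. and Shum, M. (2022). Inference on estimators defined by mathematical programming. *J. Econometrics* 226.

Ingster, Y. and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Koo, T. and Guo, Z. (2025). Synthetic control with weight uncertainty: Robust identification and statistical inference. arXiv:2511.02632.

Liu, Y. (2025). Synthetic parallel trends. arXiv:2511.05870.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.

Shorack, G. R. and Wellner, J. A. (1986). *Empirical Processes with Applications to Statistics*. Wiley.

Sion, M. (1958). On general minimax theorems. *Pacific J. Math.* 8.

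Takatsu, K. and Kuchibhotla, A. K. (2025). Honest inference for stochastic optimization. arXiv:2501.07772.

Valiant, G. and Valiant, P. (2017). An automatic inequality prover and instance optimal identity testing. *SIAM J. Comput.* 46.

Van Dijcke, D., Gunsilius, F. and Wright, A. (2024). Return to office and the tenure distribution. arXiv:2405.04352, version of September 2026.

Wied, D. (2026). A synthetic control approach to conditional distributional treatment effects. arXiv:2606.09625.

Zhang, L., Zhang, X. and Zhang, X. (2024). Asymptotic properties of the distributional synthetic controls. arXiv:2405.00953.

# Appendix

Enlarging the probability space if necessary, we write the observations in each cell as $Q(U_1),\dots,Q(U_n)$ with iid uniform $U_i$. Then $\hat Q=Q\circ\hat U$, where $\hat U$ is the empirical quantile function of the $U_i$. We put $\varepsilon=n^{-1/2}$. The constants $c$ and $C$ may change from line to line.

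## A Finite-sample coverage

The first lemma is a non-asymptotic form of the usual expansion of L-statistics (Shorack and Wellner, 1986, Chapter 19).

**Lemma A-1.** *Fix a period. For each $j$, take points $U_{1j},\dots,U_{nj}\in(0,1)$ whose empirical distribution function satisfies $\sup_{x\in[0,1]}|G_j(x)-x|<\gamma$. Let $\tilde Q_j$ be the empirical quantile function of the $Q_j(U_{ij})$, and set*
$$E_j=\tilde Q_j-Q_j,\qquad X_j(u)=\frac1n\sum_iA_{ju}(U_{ij})-\mathbb EA_{ju}(U).$$
*Suppose that $Q_j(q+\gamma)-Q_j(q-\gamma)\le w$ for all $j$ and $q\in\mathcal Q$. Suppose also that the values of all $Q_j$ and $\tilde Q_j$ on $\mathcal Q$ lie in one interval of length $R_0$. Then $\|E_j\|_\infty\le w$ and, for all $u\in\mathcal U$,*
$$|\langle Q_u,E_j\rangle-X_j(u)|\le2\gamma wR_0|u|_1,\qquad|\tilde\sigma_j(u)-\sigma_j(u)|\le3wR_0|u|_1 .$$

*Proof.* The empirical quantile function of the $U_{ij}$ is also within $\gamma$ of the identity, which gives $\|E_j\|_\infty\le w$. Since the entries of $u$ sum to zero, $\|Q_u\|_\infty\le R_0|u|_1/2$. The total variation of $Q_u$ on $\mathcal Q$ is at most $R_0|u|_1$.

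Let $f=Q_u1_{[q_1,q_2)}$. We have $E_j(q)=\int[1\{G_j(x)<q\}-1\{x<q\}]\,dQ_j(x)$ and $X_j(u)=\int f(x)(x-G_j(x))\,dQ_j(x)$. By Fubini's theorem,
$$\langle Q_u,E_j\rangle-X_j(u)=\int\int_{G_j(x)}^x\{f(q)-f(x)\}\,dq\,dQ_j(x).$$
For $|q-x|<\gamma$,
$$|f(q)-f(x)|\le w|u|_1\,1\{q_1\le x<q_2\}+\tfrac12R_0|u|_1\,1\{\min_{i=1,2}|x-q_i|<\gamma\}.$$
The two sets have $dQ_j$-measure at most $R_0$ and $2w$, respectively. This proves the first inequality.

For the second, let $b$ be the point of $\mathcal Q$ nearest to $x$. Then
$$\tilde A_{ju}(x)-A_{ju}(x)=\int_{[q_1,b)}E_u\,d\tilde Q_j+\int_{[q_1,b)}Q_u\,dE_j .$$
The first integral is at most $wR_0|u|_1$ in absolute value. Integration by parts bounds the second by $w(2\|Q_u\|_\infty+R_0|u|_1)\le2wR_0|u|_1$. The claim follows because the standard deviation is a seminorm. ∎

The centered functions $A_{ju}-\mathbb EA_{ju}(U)$, $u\in\mathcal U$, form a space of dimension at most $J$. Expanding in an orthonormal basis of this space gives, for iid uniform points and with $0/0=0$,
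$$\mathbb E\sup_{u\in\mathcal U}\frac{nX_j(u)^2}{\sigma_j(u)^2}\le J. \tag{A-1}$$
For a bootstrap resample, the unconditional variance of a sample mean is at most twice as large, so (A-1) holds with $2J$.

**Proof of Theorem 1.**

*Step 1: A good event.* Massart (1990) shows that $\Pr\{\sup_x|G_j(x)-x|\ge\delta\}\le2e^{-2n\delta^2}$. Hence, with probability at least $1-\alpha/2$, this supremum is below $\delta$ in every cell. By (A-1) and Markov's inequality, with probability at least $1-\alpha/2$ we have $|X_j(u)|\le c_J\varepsilon\sigma_j(u)$ for all $u\in\mathcal U$ and all pre-treatment cells. Both are union bounds and need no independence between cells. We work on the intersection of these events.

*Step 2: The modulus is at most $D$.* Let $w=\max_{j,t}\sup_{q\in\mathcal Q}\{Q_{jt}(q+\delta)-Q_{jt}(q-\delta)\}$. In case (i), $\hat Q(q+2\delta)\ge Q(q+\delta)$ and $\hat Q(q-2\delta)\le Q(q-\delta)$ in every cell, so $w\le D/2$.

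In case (ii), choose $\delta_0\le1/(16L^2)$ such that $I$ contains the $3\delta_0$-neighborhood of $\mathcal Q$ in $[0,1]$. The same two inequalities then hold up to errors $L(1-\max_iU_i)$ and $L\min_iU_i$. The gaps $1-\max_iU_i$ and $\min_iU_i$ are at most $\delta/(4L^2)$ in every cell, except with probability at most
$$2(J+1)Te^{-n\delta/(4L^2)}\le\{4(J+1)T/\alpha\}^{1-1/(8L^2\delta)}\le\pi .$$
Outside this event, $w\le D/2+\delta/(2L)$. Since $w\ge\delta/L$, we get $w\le D$. We also record that $D\le12L\delta$ in this case.

*Step 3: Inversion.* Lemma A-1 applies with $(\gamma,w,R_0)$ replaced by $(\delta,D,R)$. For $u\in\mathcal U$, it gives $|\langle\hat Q_u,E_j\rangle|\le D\|\hat Q_u\|_2$ and
$$|\langle\hat Q_u,E_j\rangle|\le(D^2+2\delta DR)|u|_1+c_J\varepsilon\{\hat\sigma_j(u)+3DR|u|_1\}.$$
Thus $|\langle\hat Q_u,E_j\rangle|\le\hat\nu(u)$. For $u,v\in\mathcal U$ with $|v|_1=2$, it follows that
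$$|\hat\Gamma(u,v)-\Gamma(u,v)|=|\langle\hat Q_u,E_v\rangle+\langle E_u,\hat Q_v\rangle-\langle E_u,E_v\rangle|\le\hat\tau(u,v). \tag{A-2}$$
By (1), $\Lambda_t\subseteq\hat\Lambda_t$ for every $t\le t^*$. Since $\|\hat\theta_\lambda-\theta_\lambda\|_\infty\le2D$ for all $\lambda\in\Delta$, the band covers. ∎

## B The bootstrap and the combined band

**Lemma A-2.** *Let $Q$ and $\tilde Q=Q+E$ be arrays with $\|Q_{jt}\|_\infty\le L$ and $e=\max_{j,t}\|E_{jt}\|_\infty\le1$. Then $|\tilde m-m|\le C\sqrt e$. If $m>0$ and $e\le cm^2$, then*
$$\|\tilde\theta-\theta-\Psi(E)\|_\infty\le Ce^2/m^2,\qquad\Psi(E)=Q_{\xi(E),s}+E_{\bar\lambda s}-\iota E_{0s}.$$
*Here $\bar\lambda$ is the time-averaged weight, and $\xi(E)$ is linear in $E$, supported on the donors and of norm at most $Ce/m$. The constants depend only on $J$ and $L$.*

*Proof.* Fix a period. We have $|\tilde\Gamma(u,v)-\Gamma(u,v)|\le Ce|u|_2|v|_2$, so $|\tilde\kappa-\kappa|\le Ce$. If $\kappa>0$, adding the conditions (1) for minimizers $\lambda$ and $\tilde\lambda$ gives
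$$\kappa|\tilde\lambda-\lambda|_2^2\le Ce|\tilde\lambda-\lambda|_2. \tag{A-3}$$
Hence the weights and multipliers change by at most $Ce/\kappa$. Take $C'$ large. If $\kappa\le C'\sqrt e$, both margins lie in $[0,C\sqrt e]$. Otherwise $\tilde\kappa>0$, and all terms defining the margin change by at most $C\sqrt e$. This proves the first claim.

If $e\le cm^2$ with $c$ small, positive weights and positive multipliers stay positive. So $\lambda$ and $\tilde\lambda$ have the same support. For $u\in\mathcal U$ supported there, $\Gamma(u,\lambda-\mathbf e_0)=\tilde\Gamma(u,\tilde\lambda-\mathbf e_0)=0$. With $v=\lambda-\mathbf e_0$, this gives
$$\Gamma(u,\tilde\lambda-\lambda)=-\langle Q_u,E_v\rangle-\langle E_u,Q_v\rangle+O(e^2/m)|u|_2 .$$
On this subspace the eigenvalues of $\Gamma$ are at least $m$. Solving for $\tilde\lambda-\lambda$, averaging over periods and substituting into $\tilde\theta$ proves the expansion. ∎

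**Proof of Theorem 2.**

*Step 1: Coupling.* In each cell, $Q^*=Q\circ\hat U\circ\hat V$, where $\hat V$ is an independent copy of $\hat U$. By Csörgő and Révész (1978, Theorem 1), there are Brownian bridges $B$ and $B^*$ that approximate $\sqrt n(\hat U-\mathrm{id})$ and $\sqrt n(\hat V-\mathrm{id})$ uniformly with error $O_p(\varepsilon\log n)$. We take $(\hat V,B^*)$ independent of $(\hat U,B)$, and these objects independent across cells. Brownian paths are Hölder continuous of order $2/5$. Hence, in the supremum norm and uniformly over $\mathcal P_L$,
$$\sqrt n(\hat Q-Q)=Q'B+O_p(n^{-1/5}),\qquad\sqrt n(Q^*-\hat Q)=Q'B^*+O_p(n^{-1/5}). \tag{A-4}$$
At a fixed $P\in\mathcal P_c$, the same holds with remainders $o_p(1)$.

*Step 2: Large margins.* Consider the $P\in\mathcal P_L$ with $m\ge1/(2\log n)$. Let $Z=\Psi(Q'B)$ and $Z^*=\Psi(Q'B^*)$. Lemma A-2 and (A-4) give, uniformly over these populations,
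$$\sqrt n(\hat\theta-\theta)=Z+o_p(n^{-1/6}),\qquad\sqrt n(\theta^*-\hat\theta)=Z^*+o_p(n^{-1/6}). \tag{A-5}$$
We next bound the increments of $H(x)=\Pr\{\|Z\|_\infty\le x\}$.

Some donor has $\bar\lambda_j\ge1/J$. Let $V$ be the span of the donors in period $s$. Projecting $Z$ onto $V^\perp$ and using independence gives $\mathbb E\|Z\|_2^2\ge J^{-2}\,\mathbb E\operatorname{dist}^2(Q_{js}'B_{js},V)$. The last expectation is at least $L^{-2}$ times the sum of all but the $J$ largest eigenvalues of the bridge covariance on $L^2(\mathcal Q)$, and this sum is positive. Hence some $Z(q)$ has variance at least $c$, and $H(x)\le Cx$.

The Kolmogorov distribution satisfies $\Pr\{\sup|B|\le y\}\ge e^{-C/y^2}$ for all $y>0$. Therefore $-\log H(x)\le C/(mx)^2$. Gaussian measures are log-concave (Borell, 1974), so $\log H$ is concave. For $0<x_0\le x<y$, it follows that
$$H(y)-H(x)\le\log\frac{H(y)}{H(x)}\le(y-x)\frac{-\log H(x_0/2)}{x_0/2}\le\frac{C(y-x)}{m^2x_0^3}.$$
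Together, the two bounds show that $H$ is continuous and that $\sup_x\{H(x+n^{-1/6})-H(x)\}\to0$ uniformly.

By (A-5), the distribution function of $\sqrt n\|\hat\theta-\theta\|_\infty$ is therefore within $o(1)$ of $H$. Since $Z^*$ is independent of the data, Markov's inequality shows that the conditional distribution function of $\sqrt n\|\theta^*-\hat\theta\|_\infty$ is within $o_p(1)$ of $H$. So the coverage of $\mathcal B^*$ tends to $1-\alpha$ uniformly. At a fixed $P\in\mathcal P_c$ with $m>0$, (A-5) holds with remainders $o_p(1)$, and $H$ is fixed and continuous. This gives bootstrap consistency and the same limiting coverage.

*Step 3: Parts (i)–(iii).* By Lemma A-2, $\hat m-m=O_p(n^{-1/4})$, uniformly over $\mathcal P_L$ and at each $P\in\mathcal P_c$. With Step 2, this proves (ii). If $m<1/(2\log n)$, then $\mathcal B^\dagger\supseteq\mathcal B$ with probability tending to one, and Theorem 1(ii) applies. Otherwise we use $\mathcal B^\dagger\supseteq\mathcal B^*$ and Step 2. This proves (i).

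For (iii), $D=O_p(\varepsilon)$, so $\hat\tau(u,\lambda-\mathbf e_0)=O_p(\varepsilon)|u|_1$ uniformly. The argument for (A-3) then places all of $\hat\Lambda_t$, and the bootstrap weights, within $O_p(\varepsilon)$ of the true weights. The bound on the widths follows.

*Step 4: Part (iv).* If $\kappa_t=0$, the Gram determinant of $Q_2-Q_1,\dots,Q_J-Q_1$ vanishes. Suppose instead that $\kappa_t>0$ and $\lambda_j=g_j=0$. Then $\lambda$ solves the least squares problem on the affine hull of its support and donor $j$, and the numerator in Cramer's rule for $\lambda_j$ vanishes. This numerator is a continuous polynomial in $(Q_0,\dots,Q_J)$. It is nonzero when the donors are linearly independent and $Q_0=Q_j$.

Thus $\{m_t=0\}$ lies in the union of the zero sets of finitely many nonzero continuous polynomials. Take one of them, $p$. The Cameron–Martin space of a non-degenerate Gaussian measure is dense, so it contains a vector $h$ at which the leading homogeneous part of $p$ is nonzero. Write the Gaussian element as $X+\xi h$, with $\xi$ normal and independent of $X$. Given $X$, $p(X+\xi h)$ is a nonzero polynomial in $\xi$, so it vanishes with probability zero. ∎

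**Proof of Proposition 1.** We use the boundary effect of Andrews (2000), and show that averaging over periods amplifies it. In all periods let $Q_0=Q_1=\mathrm{id}$ and $Q_2=\mathrm{id}+f$, where $f\ne0$ is smooth, supported in the interior of $\mathcal Q$, and has $\|f'\|_\infty\le1/2$. Put
$$\varsigma=\sqrt2\operatorname{sd}\langle f,B\rangle/\|f\|_2^2,\qquad M=\varsigma\|f\|_\infty .$$
The number $M$ is invariant to rescaling $f$ and can be made arbitrarily large. To see this, take $f$ proportional to $\psi+h^{-1/2}\phi((\cdot-q_0)/h)$, a sum of two bumps with disjoint supports, and let $h\to0$. The $L^2$ norm of this sum is constant, the standard deviation tends to $\operatorname{sd}\langle\psi,B\rangle>0$, and the supremum diverges.

The estimated weight of donor 2 in a given period is $\langle\hat Q_0-\hat Q_1,\hat Q_2-\hat Q_1\rangle/\|\hat Q_2-\hat Q_1\|_2^2$, truncated to $[0,1]$. By (A-4), unconditionally,
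$$\sqrt n(\hat\theta-\theta)\rightsquigarrow\varsigma\bar Xf+G,\qquad\sqrt n(\theta^*-\hat\theta)\rightsquigarrow\varsigma\bar X^*f+G^*.$$
Here $G$ and $G^*$ have the law of $B_{1s}-\iota B_{0s}$ and, for independent standard normal $Z_t$ and $Z_t^*$,
$$\bar X=\frac1{t^*}\sum_{t\le t^*}Z_t^+,\qquad\bar X^*=\frac1{t^*}\sum_{t\le t^*}\{(Z_t+Z_t^*)^+-Z_t^+\}.$$
If $\mathcal B^*$ covers, then either the estimation error is at most $0.3M\varepsilon$ or the half-width exceeds $0.3M\varepsilon$. By Markov's inequality, the upper limit of the coverage is at most
$$\Pr\{\bar X-\|G\|_\infty/M\le0.3\}+\alpha^{-1}\Pr\{|\bar X^*|+\|G^*\|_\infty/M\ge0.3\}.$$
As $t^*\to\infty$, $\bar X\to1/\sqrt{2\pi}>0.39$ and $\bar X^*\to(\sqrt2-1)/\sqrt{2\pi}<0.17$, where $\pi=3.14\ldots$ in these two limits. The bound is therefore below $\eta$ for large $t^*$ and $M$. ∎

## C Optimality at each population

In this section $P\in\mathcal P_L$, and all constants and $O_p$ terms are uniform over this class. Functions on $I$ that vanish at its endpoints are extended by zero.

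**Lemma A-3.** *Let $Q$ satisfy the conditions of $\mathcal P_L$. Let $h\in C^1(I)$ vanish at the endpoints of $I$, with $\sup_I|h'|\le1/(2L)$. Then the $\chi^2$-divergence of the law with quantile function $Q+h$ from the law with quantile function $Q$ is at most $C\|h'\|^2_{L^2(I)}$, where $C$ depends only on $L$.*

*Proof.* The laws agree outside the interior of $Q(I)$. On that interior they have densities $\tilde p$ and $p$, where $p\ge1/L$ is $L^4$-Lipschitz. At $y=Q(q)+h(q)$ we have $\tilde p(y)=1/(Q'(q)+h'(q))$, so
$$|\tilde p(y)-p(y)|\le2L^2|h'(q)|+L^4|h(q)|.$$
Now integrate $(\tilde p-p)^2/p$, using $dy\le2L\,dq$ and $\sup_I|h|\le\|h'\|_{L^2(I)}$. ∎

For $f\in L^2(\mathcal Q)$, define the norm
$$N(f)=\sup\{\langle f,h\rangle:\ h\in H_0^1(I),\ \|h'\|_{L^2(I)}\le1\}.$$
For $A\ge1$, let $\Lambda_t^A$ be the compact set of $\lambda\in\Delta$ such that, with $r=Q_\lambda-Q_0$,
$$\langle Q_u,r\rangle\ge-A\varepsilon\{N(Q_u)+|u|_1(N(r)+\varepsilon)\}\quad\text{for all }u\in\Delta-\lambda. \tag{A-6}$$
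Each of these approximate solutions is an exact solution for a nearby population.

**Proposition A-1.** *There is a sequence $\zeta_n\to0$ with the following property. For each $A$ there is a constant $C$ such that, for every $\lambda\in\Lambda_t^A$, there are $h_0,\dots,h_J\in C^1(I)$ for which:*

*(a) each $h_j$ vanishes at the endpoints of $I$, $\|h_j'\|_{L^2(I)}\le C\varepsilon$, and $h_j'$ is $C\zeta_n$-Lipschitz;*

*(b) in the array $(Q_j+h_j)_{j=0}^J$, the donors are linearly independent on $\mathcal Q$ and $\lambda$ is the unique optimal weight.*

*Proof.*

*Step 1: Admissible perturbations.* Let $\mathcal F$ be the set of 1-Lipschitz functions on $\mathcal Q$ that are bounded by one. With $\sup\emptyset=0$, set
$$\zeta_n=\varepsilon+\sup\{\varepsilon\|f\|_\infty/N(f):\ f\in\mathcal F,\ N(f)\ge\varepsilon\}.$$
The ratio is at most $\sqrt\varepsilon$ if $N(f)\ge\sqrt\varepsilon$, and at most $\|f\|_\infty$ otherwise. By compactness of $\mathcal F$, $N(f)\to0$ implies $\|f\|_\infty\to0$. Hence $\zeta_n\to0$.

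Let $\mathcal H$ be the set of functions that satisfy (a) with $C=1$. It is convex, symmetric and compact in $C(I)$, and its elements are bounded by $\varepsilon$. Let $S(f)=\max_{h\in\mathcal H}\langle f,h\rangle$, which is a seminorm.

For $f\ne0$, the supremum defining $N(f)$ is attained by the solution of $-h''=f1_{\mathcal Q}/N(f)$ with zero boundary values. If $f\in\mathcal F$ and $N(f)\ge\varepsilon$, then $\varepsilon h\in\mathcal H$. It follows that
$$\varepsilon N(f)\le S(f)+\varepsilon^2\qquad\text{for all }f\in\mathcal F.$$
Apply this to $Q_u/(L|u|_1)$ and to $r/(2L)$. With $b=A\{S(r)+(3L+1)\varepsilon^2\}$, condition (A-6) yields
$$\langle Q_u,r\rangle+AS(Q_u)+b|u|_1\ge0\quad\text{for all }u\in\Delta-\lambda .$$

*Step 2: Duality.* The left side is the maximum of $\langle Q_u,r+h\rangle+z\cdot u$ over $h\in A\mathcal H$ and $|z|_\infty\le b$. This function is continuous and is affine in $u$ and in $(h,z)$, and both range over compact convex sets. The minimax theorem (Sion, 1958) therefore gives one pair $(h,z)$ with
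$$\langle Q_u,r+h\rangle+z\cdot u\ge0\quad\text{for all }u\in\Delta-\lambda. \tag{A-7}$$
We will produce $h$ by moving the treated unit, and $z$ by moving the donors. The second move needs a residual that is not too small.

*Step 3: Enlarging the residual.* Fix, independently of $P$, a $J$-dimensional space of smooth functions supported in the interior of $\mathcal Q$. It contains a function $k$ with $\|k\|_2=1$ that is orthogonal to the $J-1$ functions $Q_j-Q_1$, $j\ge2$. Thus $k$ is orthogonal to $Q_u$ for all $u\in\Delta-\lambda$.

Norms on a finite-dimensional space are equivalent and $\zeta_n\ge\varepsilon$, so $\varepsilon k\in C\mathcal H$. Hence $S(\varepsilon k)\ge\varepsilon^2/C$. By the triangle inequality, one of the two functions $r'=r+h\pm\varepsilon k$ satisfies
$$S(r')\ge\max\{S(r+h),S(\varepsilon k)\}.$$
Since $S(r)\le S(r+h)+A\varepsilon^2$, we conclude that $b\le CS(r')$.

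*Step 4: Moving the donors.* Choose $g\in\mathcal H$ with $\langle r',g\rangle=S(r')$. With the sign from Step 3, set
$$h_0=-(h\pm\varepsilon k),\qquad h_j=\frac{z_j-z\cdot\lambda}{S(r')}\,g\quad(j\ge1).$$
All these functions lie in $C\mathcal H$. Since $\sum_j\lambda_jh_j=0$, the new residual at $\lambda$ is $r'$. For $u\in\Delta-\lambda$, (A-7) gives
$$\Big\langle\sum_ju_j(Q_j+h_j),\,r'\Big\rangle=\langle Q_u,r+h\rangle+z\cdot u\ge0 .$$
So $\lambda$ satisfies (1) exactly for the new array.

*Step 5: Full rank.* Take linearly independent smooth functions $\phi_1,\dots,\phi_J$, supported in the interior of $\mathcal Q$ and orthogonal to $r'$. Add $\xi\phi_j$ to donor $j$ and $\xi\sum_j\lambda_j\phi_j$ to the treated unit. This changes neither the residual nor condition (1). The Gram determinant of the donors is a polynomial in $\xi$ with nonzero leading coefficient. For small $\xi\ne0$, it is nonzero and (a) still holds. Strict convexity then makes $\lambda$ the unique minimizer. ∎

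**Proof of Theorem 3.**

*Step 1: Accepted weights satisfy (A-6).* By $L^2$ duality and Fubini's theorem,
$$\sigma_j(u)=\sup\{\langle Q_u,Q_j'\Phi\rangle:\ \Phi\in H_0^1[0,1],\ \|\Phi'\|_{L^2[0,1]}\le1\}.$$
Fix a Lipschitz function $\chi$ that equals one on $\mathcal Q$ and vanishes at those endpoints of $I$ that lie in $(0,1)$. Since $Q_j'$ is bounded and Lipschitz, $\chi Q_j'\Phi$ lies in $H_0^1(I)$ with norm at most $C$. Hence $\sigma_j(u)\le CN(Q_u)$.

Apply Lemma A-1 with $\gamma$ a large multiple of $\varepsilon$, $w=2L\gamma$ and $R_0=2L$. Together with (A-1), it gives, uniformly in $u\in\mathcal U$,
$$|\langle Q_u,E_j\rangle|=O_p(\varepsilon)\{N(Q_u)+\varepsilon|u|_1\}.$$
We have $D=O_p(\varepsilon)$ and $d=O_p(\varepsilon^2)$, so by the second inequality of the lemma $\hat\nu(u)$ obeys the same bound. Thus, for $v=\lambda-\mathbf e_0$, both $|\hat\Gamma(u,v)-\Gamma(u,v)|$ and $\hat\tau(u,v)$ are
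$$O_p(\varepsilon)\{N(Q_u)+|u|_1(N(Q_v)+\varepsilon)\},$$
uniformly in $u$ and $\lambda$. The same argument gives this bound for $|\Gamma^*(u,v)-\Gamma(u,v)|$, unconditionally.

We can therefore choose $A$ such that, for large $n$, the following event has unconditional probability at least $1-\alpha\eta/2$: for every $t\le t^*$, the set $\hat\Lambda_t$ and the bootstrap minimizers lie in $\Lambda_t^A$, and all sample and bootstrap quantile functions are within $A\varepsilon$ of the true ones on $\mathcal Q$.

Let $\Lambda^A=\frac1{t^*}\sum_t\Lambda_t^A$ and
$$\omega(q)=\max_{\lambda\in\Lambda^A}Q_{\lambda s}(q)-\min_{\lambda\in\Lambda^A}Q_{\lambda s}(q).$$
On the event above, $|\mathcal B(q)|\le\omega(q)+C_1\varepsilon$ and $\|\theta^*-\hat\theta\|_\infty\le\|\omega\|_\infty+C_1\varepsilon$, for a constant $C_1$. Here we also include in the event that $D\le A\varepsilon$, enlarging $A$ if needed. By Markov's inequality, its conditional probability given the data is at least $1-\alpha$, except with probability $\eta/2$. Both bands contain $\hat\theta$. Hence, with probability at least $1-\eta$,
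$$|\mathcal B(q)|\le\omega(q)+C_1\varepsilon,\qquad|\mathcal B^\dagger(q)|\le2\|\omega\|_\infty+2C_1\varepsilon\qquad\text{for all }q\in\mathcal Q. \tag{A-8}$$

*Step 2: Two nearby populations.* Let $p(x)=(x-i_1)(i_2-x)$ on $I$. Choose $M$ such that $Mp\ge C_1$ on $\mathcal Q\cap[\eta,1-\eta]$ and at the midpoint of $\mathcal Q$.

Fix $q\in\mathcal Q$, and let $\lambda^+$ and $\lambda^-$ attain the maximum and minimum in $\omega(q)$. Each is an average of elements of the sets $\Lambda_t^A$. Define $P^\pm$ by applying Proposition A-1 to these elements in the pre-treatment periods, and by adding $\pm M\varepsilon p$ to every donor in period $s$. By Rolle's theorem, the perturbations in the proposition have $\sup_I|h_j'|\le C\zeta_n$. Thus, for $n\ge n_0$, the $P^\pm$ are full-rank populations in $\mathcal P_{2L}$, and
$$\theta_{P^+}(q)-\theta_{P^-}(q)=\omega(q)+2M\varepsilon p(q).$$

*Step 3: The competitor must cover both.* With at most $n/K$ observations per cell, Lemma A-3 bounds the $\chi^2$-divergence of the law of the data under $P^\pm$ from that under $P$ by $e^{C/K}-1$. Choose $K$ such that both total variation distances are below $1/20$. Under $P$, the interval $\mathcal C(q)$ then contains both $\theta_{P^+}(q)$ and $\theta_{P^-}(q)$ with probability above $1-2/5-1/10=1/2$. Therefore
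$$\ell(q)\ge\omega(q)+2M\varepsilon p(q)\qquad\text{for every }q\in\mathcal Q .$$
In particular, $\sup_q\ell(q)\ge\max\{\|\omega\|_\infty,2C_1\varepsilon\}$. Both claims now follow from (A-8). ∎

## D Minimax width with many donors

In this section, constants do not depend on $(n,J,\rho)$.

**Proof of Theorem 4.**

*Step 1: Upper bound.* We adapt the classical stability argument for projections (Daniel, 1974). Work on the event from the proof of Theorem 1(ii), and fix $t\le t^*$. Take $\lambda\in\hat\Lambda_t$ and $\mu\in\Lambda_t$, and set $u=\mu-\lambda$, $v=\lambda-\mathbf e_0$ and $x=\|Q_u\|_2$.

Condition (1) for $\mu$ gives $\Gamma(u,v)\le-x^2$. The definition of $\hat\Lambda_t$ and (A-2) give $\Gamma(u,v)\ge-2\hat\tau(u,v)$. Moreover, $\hat\nu(u)\le D(x+2D)$ and $\hat\nu(v)\le D(\rho+x+2D)$. Hence
$$x^2\le8Dx+4D\rho+24D^2 .$$
Since $D\le12L\delta$, we get $x^2\le C\delta(\rho+\delta)$. The Gagliardo–Nirenberg inequality on $\mathcal Q$ states that
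$$\|f\|_\infty\le C\big(\|f\|_2+\|f\|_2^{2\beta/(2\beta+1)}\|f^{(\beta)}\|_\infty^{1/(2\beta+1)}\big).$$
As $\|Q_{ut}^{(\beta)}\|_\infty\le2L$, it gives $\|Q_{ut}\|_\infty\le Cr_n$. Now $Q_{us}=b_tQ_{ut}$, and the derivative bounds imply $0<b_t\le L^2$. Averaging over $t$ shows that $\|\theta_\lambda-\theta_P\|_\infty\le Cr_n$ for all $\lambda\in\hat\Lambda$. The width of $\mathcal B$ is thus at most $2Cr_n+8D$. Since $\delta\le r_n$, this proves (i).

*Step 2: A family of populations.* Split the interior of $\mathcal Q$ into three fixed intervals. Let $a=c_0\rho$ and $z=c_1\sqrt{(\log J)/(nT)}$, with $c_0$ and $c_1$ small, so that $z\asymp\delta$. We use three kinds of smooth functions.

- In the first interval, fix $\psi$ with $\|\psi\|_2=1$.
- In the second, let $g=h^\beta\phi((\cdot-q_0)/h)$ with $h=c_0\{z(a+z)\}^{1/(2\beta+1)}$. Here $\phi\ne0$ is fixed, is supported in $[0,1]$, and has derivatives of orders $0,\dots,\beta$ bounded by $1/4$. Then $\|g\|_2^2\le z(a+z)$ and $\|g\|_\infty\ge cr_n$.
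- In the third, take nonzero $\phi_2,\dots,\phi_J$ with disjoint supports and $C^{\beta+2}$-norms at most $z$.

Let $P_1$ be the population with, in all periods,
$$Q_0=\mathrm{id}-a\psi,\qquad Q_1=\mathrm{id}+z\psi+g,\qquad Q_j=\mathrm{id}+2z\psi+\phi_j\quad(j\ge2).$$
For $k\ge2$, let $P_k$ be the same population with $Q_k$ replaced by $\mathrm{id}$. For small $c_0$ and $c_1$, all these populations have full rank and lie in $\mathcal M(\beta,L,1)$.

Under $P_1$, the squared objective is
$$(a+2z-z\lambda_1)^2+\lambda_1^2\|g\|_2^2+\sum_{j\ge2}\lambda_j^2\|\phi_j\|_2^2 .$$
Since $\|g\|_2^2\le z(a+z)$, the sum of the first two terms decreases in $\lambda_1\in[0,1]$. So the optimal weight is $\mathbf e_1$. Under $P_k$, the coefficient of $\psi$ in the residual is at least $a$, and the weight $\mathbf e_k$ has residual $a\psi$. So $\mathbf e_k$ is optimal and $P_k\in\mathcal M(\beta,L,\rho)$. The target $\theta_{P_k}$ is the same for all $k\ge2$, and
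$$\|\theta_{P_1}-\theta_{P_k}\|_\infty\ge\|g\|_\infty\ge cr_n .$$

*Step 3: Lower bound.* We use the mixture method (Ingster and Suslina, 2003). Let $\bar P$ be the uniform mixture of the laws of the data under $P_2,\dots,P_J$. Their likelihood ratios with respect to $P_1$ depend on different donors and are therefore independent under $P_1$. By Lemma A-3, for $Cc_1^2\le1$,
$$\chi^2(\bar P,P_1)\le\frac{e^{CnTz^2}-1}{J-1}=\frac{J^{Cc_1^2}-1}{J-1}\le Cc_1^2 .$$
For small $c_1$, the total variation distance is below $1/10$. Under $\bar P$, the band $\mathcal C$ then contains both targets with probability above $4/5+7/10-1=1/2$. The same must hold under some $P_k$ with $k\ge2$, which proves (ii). ∎
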